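\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amsthm,amsfonts,algorithm}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\E}{\mathbb E}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{definition}[teo]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{\bf The sample complexity of causal Poisson\\ regression in a single environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a target variable follows a Poisson regression on its causal parents, the known dispersion can be used to search for these parents in a single environment, with no model for the other variables. Identification then holds at best generically, and it has been unclear how much data it takes. We study this question for $N$ candidate parent sets and a bounded Poisson mean with a bounded density, after a small random tilt of the distribution of the parents. The answer is governed by $\cL=\exp\sqrt{2\log N\log\log N}$. For log-linear models on all subsets of $p$ covariates, or on all subsets of size at most $k=o(p)$, we construct a system in which, under every sufficiently small smooth tilt, $\cL^{1-o(1)}$ observations cannot distinguish the only parent from some set of children. Conversely, for bases of dimension $d$, a test based on all factorial moments recovers the parents from $d\cL^{O(1)}$ observations, whatever the other mechanisms are, provided that omitting a parent costs at least an inverse power of $\log N$ in fitting the mean. When there is one parent and the target separates it from the other variables, $d\cL^{1+o(1)}$ observations suffice, so the exponent of the lower bound is exact. For a search over all subsets this is $\exp\{(1+o(1))\sqrt{(\log4)\,p\log p}\}$, whereas on a system of the same type a calibrated test of the Pearson risk needs order $4^p$ observations to reject every wrong set.
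\end{abstract}

\section{Introduction}\label{sec:intro}

Finding the direct causes of a target variable is harder than predicting it, because its effects can be as predictive as its causes. Invariant causal prediction separates the two by comparing regressions across environments \citep{peters16}. It models only the target, and it returns a subset of the true parents with a prescribed probability. Its main drawbacks are the need for heterogeneous data and a search over subsets that is hard in the worst case \citep{gu25}.

For count data, the relation between mean and variance can take the place of heterogeneity. \citet{park15} use overdispersion to identify a graph in which every variable is conditionally Poisson, and \citet{park19a} extend the idea to higher moments. If all variables follow log-linear Poisson regressions, then under design conditions the graph can be learned from a number of observations that is polynomial in the in-degree $k$ and in $\log p$ \citep{park19b}. This is close to the lower bound of order $k\log p$ of \citet{ghoshal17}.

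\citet{polinelli24} combine the two approaches. They model only the target, by a generalized linear model, and retain the sets of covariates whose Pearson risk equals the known dispersion. They argue that a single environment then identifies the causal model outside a null set of covariate distributions. \citet{bodik25} give related conditions for identifying direct causes from one distribution. Some exceptional set is unavoidable, since an edge with a linear canonical parameter can often be reversed \citep{song26}.

A null set may have a large neighbourhood, as \citet{uhler13} showed for the faithfulness assumption. Here each candidate set has its own exceptional distributions, and there may be $2^p$ candidates. We are not aware of bounds on the sample size that this entails. It is also not known whether the Pearson risk, which gives one equation per candidate, makes good use of the Poisson assumption.

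This paper answers both questions for a Poisson target whose mean is bounded and has a bounded density. In the spirit of smoothed analysis \citep{spielman04}, we fix the system and then tilt the distribution of the parents slightly at random. With $N$ candidate sets, the relevant sample size turns out to be
\[
\cL=\exp\sqrt{2\log N\log\log N},
\]
which is smaller than any power of $N$ and larger than any power of $\log N$. For log-linear models, we show that a procedure with the error guarantee of invariant causal prediction can need $\cL^{1-o(1)}$ observations. This bound holds under every small smooth tilt, so discarding a null set does not help. In the other direction, $\cL^{O(1)}$ observations per regression coefficient suffice under arbitrary mechanisms for the other variables, as long as the contribution of each parent is not too weak. The exponent is exactly one when the target has a single parent and separates it from the other variables.

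The rate has a simple origin. At accuracy $\varepsilon$, the first $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ or so Poisson probabilities can be checked. Together they carry about $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$ nats, a count of the kind that arises in coding for envelope classes \citep{acharya14}. Wrong candidates can be excluded once this exceeds $\log N$.

Section~\ref{sec:main} defines the model, proves the lower bound, and describes and analyses an algorithm for the upper bounds. Section~\ref{sec:pearson} compares this algorithm with the Pearson risk criterion on an explicit system.

\section{Sample complexity of causal Poisson regression}\label{sec:main}

In this section, we first specify the model and what is meant by a generic distribution. We then prove the lower bound, followed by the two upper bounds.

\subsection{Structural equation model with tilted parents}

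Let $Y$ be the target and $\bX=(X_1,\ldots,X_p)$ the covariates. Fix $b\ge1$ and a family $\cS$ of $N$ subsets of $\{1,\ldots,p\}$. Each $S\in\cS$ comes with a basis $\psi_S$ of at most $d$ functions of $\bx_S$, for instance linear terms or splines. Put
\[
\cM_S=\big\{\min\{1,\exp(\beta^\top\psi_S)\}:\beta\big\}.
\]
This class contains the constant $1$ and is closed under taking powers. We identify a function $\mu\in\cM_S$ with the random variable $\mu(\bX_S)$.

\begin{definition}\label{def:model}
A causal Poisson model is a structural causal model for $(\bX,Y)$ in which the parent set $\PA$ of $Y$ belongs to $\cS$ and, given its non-descendants, $Y$ is Poisson with mean $b\Lambda$ for some $\Lambda\in\cM_{\PA}$. An estimator $\widehat S$ is valid if $P(\widehat S\subseteq\PA)\ge1-\alpha$ under every causal Poisson model $P$.
\end{definition}

This is the Poisson case of the model of \citet{polinelli24} with the mean bounded by $b$, and validity is the guarantee of \citet{peters16}. Nothing is assumed about the other mechanisms. In particular, descendants of $Y$ may also depend directly on its parents.

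For a positive bounded function $w$ on $[0,1]$, the \emph{tilt} $P_w$ has density proportional to $w(\Lambda)$ with respect to $P$. Tilting reweights the joint law of the non-descendants of $Y$ and leaves the mechanisms of $Y$ and its descendants unchanged. Hence $P_w$ is a causal Poisson model with the same $\PA$ and $\Lambda$. Write $\ell=\log N$ and $K=\lceil\sqrt{8\ell/\log\ell}\,\rceil$. The \emph{random tilt of size} $\eta\le\ell^{-2}$ is
\begin{equation}\label{eq:tilt}
w_\xi(\lambda)=1+\sum_{r=0}^K\xi_r\lambda^r,\qquad \xi\sim\mathrm{Uniform}([-\eta,\eta]^{K+1}).
\end{equation}

Limits are taken as $N\to\infty$ with $b$ and $\alpha$ fixed. The letter $C$ denotes constants that depend only on fixed quantities and may change from line to line. For large $N$,
\begin{equation}\label{eq:scales}
\tfrac12\le w_\xi\le\tfrac32,\qquad \ell^K\le\cL^3,\qquad 4\ell\le K\log\cL=(4+o(1))\ell .
\end{equation}

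\subsection{Lower bound for the identification of causal parents}

The next theorem gives one system that is hard for all small smooth tilts at once. Its children act as binary digits: whatever the tilt, some subset of them spells out the marginal distribution of $Y$ accurately enough to pass for the parent set.

\begin{teo}\label{th:lower}
Let $\cS$ consist of all sets of size at most $k$, where $k=p$ or $1\le k=o(p)$, and let $\psi_S=(1,\bx_S)$. Fix $\zeta\in(0,1)$. For all large $p$ there is a causal Poisson model $P$ with edges $X_1\to Y$ and $Y\to X_j$, $j\ge2$, in which $\Lambda=e^{X_1}$ has density $be^{b\lambda}/(e^b-1)$ on $(0,1)$, and which has the following property.

For every continuously differentiable $w$ with $w(1)=1$ and $|w'|\le\ell^{-1/2}$, there is a causal Poisson model $Q$ in which $X_1$ is a child of $Y$ and
\[
\mathrm{TV}(P_w^n,Q^n)\le\cL^{-\zeta/5}\qquad\text{for all } n\le\cL^{1-\zeta}.
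\]
In particular, for such $w$ and $n$, every valid estimator has $P_w(1\in\widehat S)\le\alpha+o(1)$.
\end{teo}

\begin{proof}
\emph{Step 1: the system.} Let $\nu$ be a measure on $(0,1)$ with $\int\log(1/q)\,\nu(dq)<\infty$. Let $F_\nu$ be the law of $\sum\log q$ over the points $q$ of a Poisson process with intensity $\nu$. It is supported on $(-\infty,0]$, and
\[
\int e^{yx}F_\nu(dx)=e^{\kappa_\nu(y)},\qquad \kappa_\nu(y)=\int(q^y-1)\,\nu(dq).
\]
A \emph{child with measure} $\nu$ has conditional law $e^{yx-\kappa_\nu(y)}F_\nu(dx)$ given $Y=y$. All children are generated independently given $Y$.

Let $\nu_*(dq)=dq/\log(1/q)$, so that $\kappa_{\nu_*}(y)=-\log(1+y)$. Let $\omega(dq)=dq/(\pi\sqrt{q(1-q)})$ be the arcsine law and put $\sigma(dq)=q\,\omega(dq)$. Since $\sqrt q\log(1/q)\le1-q$, we have $\sigma\le\nu_*/\pi$. Let $T_r$ be the Chebyshev polynomials on $[0,1]$, which are bounded by $1$ and orthogonal under $\omega$.

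Put $\delta=\ell^{-1/2}$, $\varepsilon=\cL^{-(1-\zeta/2)/2}$ and $L=\log(1/\varepsilon)$. Let $R$ be the largest integer with $\varepsilon\sqrt{R!}\le1$. By Stirling's formula $R\sim2L/\log L$, and hence $\delta R\to0$. For $0\le r\le R$ let $h_r=\lceil\log_2(1/(\varepsilon\sqrt{r!}))\rceil$. We call the following measures \emph{digits}:
\[
2^{-i}\sigma\quad(1\le i\le h_0),\qquad 16\delta\,2^{-i}(1+T_r)\sigma\quad(1\le r\le R,\ 1\le i\le h_r).
\]
Their number $h=\sum_rh_r$ satisfies
\[
h\log2=RL-\tfrac14(1+o(1))R^2\log R=(1+o(1))\frac{L^2}{\log L}=\big((1-\zeta/2)^2+o(1)\big)\ell .
\]
We also use $\nu_0=\nu_*-\big(\frac12+8\delta\sum_{r=1}^RT_r\big)\sigma$, which is a positive measure for large $p$.

If $k=p$, then $\ell=p\log2$ and $h+2\le p$. We take one child with measure $\nu_0$ and one child for each digit.

If $k=o(p)$, let $h'=\lfloor\log_2((p-1)/k)\rfloor$. Then $kh'\log2\sim\ell$, so the digits can be split into $k$ groups of at most $h'$ each. For each group and each subset of it, we take a child whose measure is $\nu_0/k$ plus the sum of that subset. This uses at most $k2^{h'}\le p-1$ children.

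Any remaining covariates are children with measure $\nu_0$. In both cases, for every collection of digits there is a set $S\in\cS$ of children whose measures add up to $\nu_0$ plus the sum of that collection.

\emph{Step 2: matching the tilt.} Let $G(y)=\int_0^1w(q)q^y\,dq$. Then $P_w(Y=y)$ is proportional to $b^yG(y)/y!$, and it is at most $b^y/y!$ because $G(y)\le G(0)$. With $f(q)=qw'(q)$, integration by parts gives
\[
G(y)=\frac1{1+y}\Big(1-\int_0^1f(q)q^y\,dq\Big).
\]
Consider the convolution $(f_1*f_2)(q)=\int_q^1f_1(s)f_2(q/s)\,ds/s$, under which the integrals against $q^y\,dq$ multiply. By induction, $|f^{*i}(q)|\le\delta^iq\log^{i-1}(1/q)/(i-1)!$. Expanding the logarithm,
\[
\log G(y)=\kappa_{\nu_*}(y)+\int_0^1q^yu(q)\,dq,\qquad u=-\sum_{i\ge1}\frac{f^{*i}}i,\qquad |u(q)|\le\delta q^{1-\delta}\le\delta\sqrt q .
\]
The density of $u(q)\,dq$ with respect to $\sigma$ is therefore bounded by $\pi\delta$, and its Chebyshev coefficients satisfy $|c_r|\le7\delta$. Since $\int q^yT_r\,d\sigma=0$ for $r>y+1$,
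\begin{equation}\label{eq:G}
\log G(y)=\kappa_{\nu_*}(y)+\sum_{r\le y+1}c_r\int q^yT_r\,d\sigma .
\end{equation}

For $1\le r\le R$, choose digits adding up to $t_r(1+T_r)\sigma$, with $t_r\in[0,16\delta)$ within $2^{-h_r}$ of $8\delta+c_r$. The number $\frac12+c_0-\sum_{r\ge1}t_r$ lies in $(0,1)$ for large $p$. Choose digits adding up to $t_0\sigma$, with $t_0$ within $2^{-h_0}$ of this number. The corresponding set $S$ has total measure
\[
\nu_S=\nu_*+\sum_{r=0}^R\hat c_rT_r\sigma,\qquad |\hat c_r-c_r|\le2^{-h_r}\quad(r\le R).
\]
With $\hat c_r=0$ for $r>R$, we have $|\hat c_r-c_r|\le\min\{1,\varepsilon\sqrt{r!}\}$ for every $r$. By \eqref{eq:G}, $\kappa_{\nu_S}(y)-\log G(y)$ equals a constant plus a function $D(y)$ with
\begin{equation}\label{eq:D}
|D(y)|\le(y+2)\min\{1,\varepsilon\sqrt{(y+1)!}\}.
\end{equation}

\emph{Step 3: the competing model.} Let $Q(Y=y)$ be proportional to $b^ye^{\kappa_{\nu_S}(y)}/y!$, and let $\bX$ given $Y$ have the same law as under $P_w$. If $\nu_j$ is the measure of child $j$, the law of $(Y,\bX_S)$ under $Q$ is proportional to
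\[
\frac{b^y}{y!}\exp\Big(y\sum_{j\in S}x_j\Big)\prod_{j\in S}F_{\nu_j}(dx_j).
\]
So $Y$ given $\bX_S$ is Poisson with mean $b\exp(\sum_{j\in S}X_j)\le b$. The other covariates, including $X_1$, are independent of $\bX_S$ and of each other given $Y$. Thus $Q$ is a causal Poisson model with parent set $S$, in which $X_1$ is a child of $Y$.

The ratio $dQ/dP_w$ is proportional to $e^{D(Y)}$. We use \eqref{eq:D} separately for $y\le R$ and $y>R$, and recall that $(R+1)!>\varepsilon^{-2}$. This gives
\[
\E_{P_w}\big(e^{D(Y)}-1\big)^2\le\sum_{y\le R}C^{y+1}\varepsilon^2+\sum_{y>R}\frac{C^y}{y!}\le C^R\varepsilon^2=\cL^{-1+\zeta/2+o(1)} .
\]
Up to a constant, the same bound holds for $\chi^2(Q\|P_w)$, and hence for the Kullback--Leibler divergence. Pinsker's inequality for the $n$-fold products gives the bound on the total variation. Finally, a valid estimator has $Q(1\in\widehat S)\le\alpha$.
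\end{proof}

\begin{remark}
The theorem covers every realization of \eqref{eq:tilt}, because $w_\xi/w_\xi(1)$ has derivative at most $2K^2\eta\le\ell^{-1/2}$. It also constrains estimators that are not valid, since none can recover the parents reliably under both $P_w$ and $Q$.

In both models, $Y$ depends on each covariate given any set of the others. Under $Q$ the parents are independent given $Y$, but the argument does not rely on this: their joint law may be altered arbitrarily by $o(1/n)$ in total variation. Conditional laws with a term $yx$ in the exponent, which can be read in either direction, go back to the auto-models of \citet{besag74}.
\end{remark}

\subsection{Empirical algorithm}

Let $U_0=1$ and $U_r=b^{-r}Y(Y-1)\cdots(Y-r+1)$. If $Y$ given $\bX_S$ is Poisson with mean $b\mu$, then $\E[U_r\mid\bX_S]=\mu^r$ for all $r$. The identity
\[
\frac{(Y-b\mu)^2}{b\mu}-1=\frac{b(U_2-\mu^2)+(1-2b\mu)(U_1-\mu)}{\mu}
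\]
shows that Pearson risk invariance is a single consequence of the cases $r=1,2$. Algorithm~\ref{alg} uses all $r$. Its test functions form the class $\cG_S$ of products of three members of $\cM_S$.

\begin{algorithm}[tb]
\begin{enumerate}
\item Set $t=C_0\alpha^{-1}\sqrt{(d+\ell)/n}$, with $C_0$ the universal constant of Lemma~\ref{lem:emp}.
\item For $S\in\cS$ and $\mu\in\cM_S$, accept the pair $(S,\mu)$ if
\[
\Big|\frac1n\sum_{i=1}^n\{U_r(y_i)-\mu(\bx_i)^r\}\,g(\bx_i)\Big|\le t\,4^r\sqrt{r!}\qquad\text{for all } r\ge1,\ g\in\cG_S .
\]
\item Return the intersection $\widehat S$ of the sets in the accepted pairs, or $\emptyset$ if no pair is accepted.
\end{enumerate}
\caption{Factorial moment algorithm for the parent set.}\label{alg}
\end{algorithm}

From now on, $\E$ and $\|\cdot\|_2$ refer to the model $P$ before tilting. For a given $S$, we call $(\xi,\mu)$, with $\mu\in\cM_S$, \emph{$\varepsilon$-compatible} if
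\begin{equation}\label{eq:compat}
\big|\E[w_\xi(\Lambda)(U_r-\mu^r)g]\big|\le\varepsilon\,4^r\sqrt{r!}\qquad\text{for all } r\ge1,\ g\in\cG_S .
\end{equation}

\begin{lemma}\label{lem:emp}
For a universal $C_0$, Algorithm~\ref{alg} is valid. Moreover, if the data come from $P_{w_\xi}$, then with probability at least $1-\alpha$ the pair $(\PA,\Lambda)$ is accepted and $(\xi,\mu)$ is $3t$-compatible for every accepted pair $(S,\mu)$.
\end{lemma}

\begin{proof}
Each $\cM_S$ is a VC-subgraph class of index at most $d+2$. Its $L^2$ covering numbers at radius $s<1$ are therefore at most $(C/s)^{Cd}$, uniformly in the measure \citep[Section 2.6]{vdv96}.

For fixed $r$, the functions $(U_r-\mu^r)g$ are built from four members of one of the $N$ classes $\cM_S$, and they have envelope $U_r+1$. Their uniform entropy at radius $s$ relative to the envelope is at most $\ell+Cd\log(C/s)$. Under any causal Poisson model, the second moment of $U_r$ is at most $\sum_i\binom ri^2i!\le4^rr!$.

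The maximal inequality in Theorem 2.14.1 of \citet{vdv96} bounds the expected supremum of an empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. So the largest deviation between empirical and population means in this class has expectation at most $C2^r\sqrt{r!}\sqrt{(d+\ell)/n}$. Divide by $4^r\sqrt{r!}$, sum over $r$ and apply Markov's inequality. With probability at least $1-\alpha$, all deviations are at most $t4^r\sqrt{r!}$.

On this event $(\PA,\Lambda)$ is accepted, since its population means vanish, and so $\widehat S\subseteq\PA$. An accepted pair has population means at most $2t4^r\sqrt{r!}$ in absolute value. Under $P_{w_\xi}$, multiplying by $\E w_\xi(\Lambda)\le3/2$ gives \eqref{eq:compat}.
\end{proof}

It remains to show that few values of $\xi$ are compatible with a wrong regression. The sets of $\xi$ that we consider are projections of closed sets in $(\xi,\beta)$, so they are measurable.

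\subsection{Upper bound under arbitrary mechanisms}

We identify $v\in\mathbb R^m$, $m=K+1$, with the polynomial $\sum_{r\le K}v_r\lambda^r$, and write $|v|$ for its Euclidean norm. Three standard facts will be used.
\begin{itemize}
\item[(F1)] If $\chi$ is a monic polynomial of degree $i\ge1$, then $\{x\in\mathbb R:|\chi(x)|\le s^i\}$ has length at most $4s$. This is P\'olya's inequality \citep[see][]{borwein95}.
\item[(F2)] For every seminorm on $\mathbb R^m$ there is a positive semidefinite quadratic form $q$ with $q(v)\le\|v\|^2\le m\,q(v)$ \citep{john48}.
\item[(F3)] Suppose a measurable subset of a cube of side $s$ in $\mathbb R^m$ meets each translate of a $j$-dimensional subspace in a set of diameter at most $h$. Then its relative volume is at most $m^{m/2}(h/s)^j$. This follows from Fubini's theorem, as the cube has diameter $s\sqrt m$.
\end{itemize}

The following lemma says that a wrong mean differs from $\Lambda$ in many polynomial directions, whatever their joint distribution.

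\begin{lemma}\label{lem:dir}
Let $\Lambda$ and $M$ take values in $[0,1]$. Suppose that $\Lambda$ has a density bounded by $B$ and that $\|\Lambda-M\|_2\ge\gamma$, where $B/\gamma\le\ell^a$ for a fixed $a$. Then, for large $N$, there is a subspace $V\subset\mathbb R^m$ of dimension $J=\lfloor K/4\rfloor$ on which
\[
\E\{v(\Lambda)-v(M)\}^2\ge\ell^{-CK}|v|^2 .
\]
\end{lemma}

\begin{proof}
The left side is the quadratic form $\E\langle v,z\rangle^2$, where $z=(\Lambda^r-M^r)_{r\le K}$. Let $\theta$ be its $J$th largest eigenvalue, and let $\Pi$ project onto the eigenvectors from the $J$th onwards. Then $\E|\Pi z|^2\le m\theta$. Also $P(|\Lambda-M|\ge\gamma/2)\ge3\gamma^2/4$. By Markov's inequality, the event
\[
\Omega=\big\{|\Lambda-M|\ge\gamma/2,\ |\Pi z|\le2\sqrt{m\theta}/\gamma\big\}
\]
has probability at least $\gamma^2/2$.

Put $s=\gamma^2/(16B)<1$. We choose outcomes $(\lambda_i,\mu_i)$ in $\Omega$ one at a time, for $i=1,\ldots,2J$. Let $\chi_i(x)=\prod_{l<i}(x-\lambda_l)(x-\mu_l)$. By (F1), $P(|\chi_i(\Lambda)|<s^K)\le\gamma^2/4$, so we can require $|\chi_i(\lambda_i)|\ge s^K$.

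The polynomial $\phi_i(x)=(x-\mu_i)\chi_i(x)$ has degree at most $K$ and $|\phi_i|\le2^K$. The matrix $\Gamma_{li}=\phi_i(\lambda_l)-\phi_i(\mu_l)$ vanishes for $l<i$, and its diagonal entries are at least $\gamma s^K/2$ in absolute value. Its entries are at most $2$ in absolute value, so its singular values are at most $4J$.

Now $\Gamma_{li}=\langle\phi_i,z_l\rangle$, where $z_l$ is the value of $z$ at the $l$th outcome. Splitting $z_l=\Pi z_l+(I-\Pi)z_l$ shows that $\Gamma$ is within operator norm $\Delta=2^{K+2}J\sqrt{m\theta}/\gamma$ of a matrix of rank less than $J$. Hence at least $J$ singular values are at most $\Delta$, and
\[
(\gamma s^K/2)^{2J}\le|\det\Gamma|\le(4J\Delta)^J .
\]
This gives $\theta\ge\ell^{-CK}$. Take for $V$ the span of the first $J$ eigenvectors.
\end{proof}

\begin{teo}\label{th:upper}
Fix $a>0$. There is a constant $A$ such that the following holds for all large $N$. Let $P$ be any causal Poisson model in which $\Lambda$ has a density bounded by $B$, and let $\gamma\in(0,1]$ satisfy $B/\gamma\le\ell^a$. Apply the random tilt of size $\eta=\cL^{-A}$, and let $n\ge d\cL^{80A}$.

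Then, outside a set of $\xi$ of probability at most $1/N$, Algorithm~\ref{alg} has probability at least $1-\alpha$ of accepting $(\PA,\Lambda)$ and accepting only pairs with $\|\mu-\Lambda\|_2<\gamma$. In particular, it then returns $\widehat S=\PA$ if
\begin{equation}\label{eq:signal}
\|\mu-\Lambda\|_2\ge\gamma\qquad\text{for all } S\in\cS \text{ with } S\not\supseteq\PA \text{ and all } \mu\in\cM_S .
\end{equation}
\end{teo}

Condition \eqref{eq:signal} only asks that the causal mean cannot be reproduced without one of the parents. It does not assume that wrong sets violate the Poisson assumption, which is what has to be proved. The difficulty is that the competing regression $\mu$ may change with $\xi$. The proof shows that either the moment conditions constrain $\xi$ in many directions, or the competing regressions fall into few clusters.

\begin{proof}
Finitely many factors of the form $\ell^{CK}$ occur below, with $C$ independent of $A$. By \eqref{eq:scales}, we can fix $A\ge25$ so large that each of them, as well as $m^{m/2}$, is at most $1/\eta$. Put
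\[
\tau=\eta^{16},\qquad \rho=\eta^{19},\qquad \varepsilon=\eta^{38},\qquad j=\lfloor K/40\rfloor .
\]
Then $3t\le\varepsilon$ for large $N$. Fix $S$. Call $(\xi,\mu)$ \emph{bad} if it is $\varepsilon$-compatible and $\|\mu-\Lambda\|_2\ge\gamma$, and let $\mathcal B$ be the set of $\xi$ that occur in bad pairs. We show that $\mathcal B$ has probability at most $\eta^j$. As $\eta^j\le N^{-2}$ by \eqref{eq:scales}, a union bound over $S$ and Lemma~\ref{lem:emp} then finish the proof.

\emph{Step 1: a single cluster.} Consider a family of bad pairs whose regressions are within $m\eta^4$ of each other in $L^2$. We claim that their values of $\xi$, if they form a measurable set, have probability at most $\eta^{2J-1}$.

Fix one pair $(\xi_*,M)$ in the family. Take $V$ from Lemma~\ref{lem:dir}, and write $\theta=\ell^{-CK}$ for the constant there. Since $\E[U_r\mid\Lambda]=\Lambda^r$, condition \eqref{eq:compat} with $g=1$ gives, for every pair in the family,
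\begin{equation}\label{eq:mom}
\big|\E[w_\xi(\Lambda)(\Lambda^r-M^r)]\big|\le\ell^{CK}\varepsilon+\tfrac32r\|\mu-M\|_2\le\ell^{CK}\eta^4,\qquad r\le2K .
\end{equation}
As $|w_{\xi_*}-1|\le m\eta$, it follows that $|\E(\Lambda^r-M^r)|\le(m+1)\eta$ for $r\le2K$. Hence
\[
|\E\{v(\Lambda)^2-v(M)^2\}|\le m(m+1)\eta|v|^2\le\theta|v|^2/2 .
\]
For $v\in V$ we obtain
\[
\E\big[v(\Lambda)\{v(\Lambda)-v(M)\}\big]=\tfrac12\E\{v(\Lambda)-v(M)\}^2+\tfrac12\E\{v(\Lambda)^2-v(M)^2\}\ge\tfrac14\theta|v|^2 .
\]

Suppose two pairs in the family have $v=\xi-\xi'\in V$. Then $v=w_\xi-w_{\xi'}$ as a polynomial, so \eqref{eq:mom} bounds the left side by $\ell^{CK}\eta^4|v|$. Therefore $|v|\le\eta^3$, and (F3) proves the claim.

\emph{Step 2: a dichotomy.} For $\mu_0\in\cM_S$, let $H_r=\sum_{i=0}^r\binom ri(-\mu_0)^{r-i}U_i$. Define the seminorm
\[
\|v\|_{\mu_0}=\sup\big|\E[v(\Lambda)H_r\,g]\big|\le8\sqrt m\,|v|,
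\]
where the supremum is over $r\in\{2,3\}$ and products $g$ of two members of $\cM_S$. For such $r$ and $g$, every compatible pair satisfies
\begin{equation}\label{eq:charlier}
\E[w_\xi(\Lambda)H_r\,g]=\E[w_\xi(\Lambda)(\mu-\mu_0)^rg]+O(\varepsilon),
\end{equation}
because $\mu_0^{r-i}g\in\cG_S$. Diagonalizing the form in (F2), we see that at least one of the following holds for each $\mu_0$:
\begin{itemize}
\item[(I)] $\|v\|_{\mu_0}\ge\tau|v|$ on a subspace $W$ of dimension $j$;
\item[(II)] $\|v\|_{\mu_0}\le\sqrt m\,\tau|v|$ on a subspace $Z$ of codimension less than $j$.
\end{itemize}

\emph{Step 3: (I) holds for every $\mu_0$.} Divide the cube of values of $\xi$ into equal subcubes with side between $\rho$ and $2\rho$. Take a subcube that meets $\mathcal B$ and a bad pair $(\xi_0,\mu_0)$ with $\xi_0$ in it. Let $(\xi,\mu)$ be any bad pair with $\xi$ in the same subcube. Applying \eqref{eq:compat} to both pairs, with $r=1$ and $g\in\{\mu,\mu_0\}$, gives
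\[
\E[w_\xi(\Lambda)(\mu-\mu_0)^2]=\E\big[(w_\xi-w_{\xi_0})(\Lambda)\,(U_1-\mu_0)(\mu-\mu_0)\big]+O(\varepsilon).
\]
Here $|w_\xi-w_{\xi_0}|\le2m\rho$ and $\varepsilon=\rho^2$, so the Cauchy--Schwarz inequality yields $\|\mu-\mu_0\|_2^2\le Cm^2\rho^2$. Then \eqref{eq:charlier}, for both pairs, gives $\|\xi-\xi_0\|_{\mu_0}\le Cm^2\rho^2$.

By (I), two points of $\mathcal B$ in this subcube that differ by an element of $W$ are at distance at most $Cm^2\rho^2/\tau\le\rho\eta^2$. By (F3), $\mathcal B$ fills a fraction at most $\eta^{2j-1}\le\eta^j$ of each subcube.

\emph{Step 4: (II) holds for some $\mu_0$.} Divide the values of $\xi$ into at most $\tau^{-j}$ cells, using a grid of mesh $\tau$ for their projection onto $Z^\perp$. Two points of the same cell satisfy $\|\xi-\xi'\|_{\mu_0}\le9m\tau$.

Let $(\xi,\mu)$ and $(\xi',\mu')$ be bad pairs in one cell. Abbreviate $w=w_\xi(\Lambda)$, $\tilde w=w_{\xi'}(\Lambda)$, $s=\mu-\mu_0$ and $\tilde s=\mu'-\mu_0$. By \eqref{eq:charlier},
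\[
\big|\E[(ws^r-\tilde w\tilde s^r)g]\big|\le Cm\tau
\]
for $r=2,3$ and every monomial $g$ of degree at most two in $\mu_0,\mu,\mu'$. The identity
\[
ws^2(s-\tilde s)^2=(ws^3-\tilde w\tilde s^3)(s-\tilde s)-(ws^2-\tilde w\tilde s^2)\,\tilde s(s-\tilde s)
\]
then shows that $\E[s^2(s-\tilde s)^2]\le Cm\tau$. By symmetry, the same bound holds for $\E[\tilde s^2(s-\tilde s)^2]$.

Since $(s-\tilde s)^2\le2s^2+2\tilde s^2$, we get $\E(\mu-\mu')^4\le Cm\tau$, and so $\|\mu-\mu'\|_2\le m\eta^4$. Step 1 therefore applies to the bad pairs of each cell. As $J\ge10j$, the probability of $\mathcal B$ is at most $\eta^{-16j}\eta^{2J-1}\le\eta^j$.
\end{proof}

\subsection{Exact exponent for sets downstream of the target}

The exponent in Theorem~\ref{th:upper} is a large constant. For sets that are related to the causal mean only through $Y$, it can be lowered to the value in Theorem~\ref{th:lower}.

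\begin{teo}\label{th:sharp}
Fix $B$ and $\zeta>0$, and let $N$ be large. Let $P$ be a causal Poisson model in which $\Lambda$ has a density bounded by $B$. Apply the random tilt of size $\eta=\ell^{-2}$, and let $n\ge d\cL^{1+\zeta}$.

Then, outside a set of $\xi$ of probability at most $N^{-\zeta/2}$, Algorithm~\ref{alg} has probability at least $1-\alpha$ of accepting $(\PA,\Lambda)$ and rejecting every $S$ for which $\bX_S$ and $\Lambda$ are independent given $Y$. In particular, it then returns $\widehat S=\PA$ if $Y$ has a single parent and this parent is independent of the remaining covariates given $Y$.
\end{teo}

\begin{proof}
For large $N$ we have $3t\le\varepsilon=\cL^{-(1+\zeta/2)/2}$. Fix such a set $S$. By Lemma~\ref{lem:emp}, it suffices to show that the values of $\xi$ that are $\varepsilon$-compatible with some $\mu\in\cM_S$ have probability at most $N^{-1-\zeta+o(1)}$.

We start from the identity
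\[
y!\,b^{-y}\ind\{Y=y\}=\sum_{i\ge0}\frac{(-b)^i}{i!}U_{y+i}.
\]
Since $\E U_r\le1$, expectations can be taken term by term. Using \eqref{eq:compat} and $(y+i)!\le2^{y+i}y!\,i!$, we find that a compatible pair satisfies, for all $g\in\cG_S$,
\begin{equation}\label{eq:ind}
y!\,b^{-y}\E[w_\xi(\Lambda)\ind\{Y=y\}g]=\E[w_\xi(\Lambda)\mu^ye^{-b\mu}g]+O(C^y\varepsilon\sqrt{y!}).
\end{equation}

Put $a_y=\E[w_\xi(\Lambda)\Lambda^ye^{-b\Lambda}]$ and $\langle g\rangle_y=\E[g\mid Y=y]$. By conditional independence, the left side of \eqref{eq:ind} equals $a_y\langle g\rangle_y$. Let $g$ be a product of two members of $\cM_S$. Applying \eqref{eq:ind} to $(y,g)$ and to $(0,\mu^yg)$ gives
\begin{equation}\label{eq:rec}
a_y\langle g\rangle_y=a_0\langle\mu^yg\rangle_0+O(C^y\varepsilon\sqrt{y!}).
\end{equation}

Both $a_0$ and $a_1$ lie between $e^{-b}/(4B)$ and $3/2$. With $z=\mu a_0/a_1$, the case $y=1$ of \eqref{eq:rec} reads $\langle zg\rangle_0=\langle g\rangle_1+O(\varepsilon)$. The term $\langle g\rangle_1$ does not depend on the pair. So if we fix one compatible pair, with corresponding function $z_*$, then $\langle(z-z_*)g\rangle_0=O(\varepsilon)$ for every compatible pair. Since
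\[
z^y-z_*^y=(z-z_*)\sum_{i<y}z^iz_*^{y-1-i},
\]
and each term of the sum is a product of two members of $\cM_S$ times a constant at most $C^y$, we get $\langle z^y\rangle_0=\langle z_*^y\rangle_0+O(C^y\varepsilon)$. Equation \eqref{eq:rec} with $g=1$ now yields
\[
a_y=a_0(a_1/a_0)^y\langle z_*^y\rangle_0+O(C^y\varepsilon\sqrt{y!}).
\]
Given $a_0$ and $a_1$, each further $a_y$ is thus confined to a short interval. The vector $(a_0,\ldots,a_K)$ therefore lies in a set of volume at most $C^{K^2}\varepsilon^{K-1}\prod_{y\le K}\sqrt{y!}$.

This vector is an affine function of $\xi$, with matrix $(\E[\Lambda^{y+r}e^{-b\Lambda}])_{y,r\le K}$. By Gram--Schmidt, the determinant is the product over $i\le K$ of the minimum of $\E[\chi(\Lambda)^2e^{-b\Lambda}]$ over monic polynomials $\chi$ of degree $i$. By (F1), the $i$th factor is at least $\frac12e^{-b}(8B)^{-2i}$, so the determinant is at least $C^{-K^2}$. After dividing by the volume $(2\eta)^{K+1}$ of the cube, the logarithm of the probability is at most
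\[
-(K-1)\log(1/\varepsilon)+\tfrac14K^2\log K+O(K^2+K\log\ell)=-(2+\zeta)\ell+\ell+o(\ell),
\]
as required.
\end{proof}

\begin{remark}
The system of Theorem~\ref{th:lower} meets the assumptions of both upper bounds. Its density bound is a constant, and \eqref{eq:signal} holds with the constant $\gamma^2=\E\,\mathrm{Var}(\Lambda\mid Y)$. Also $d\le k+1=\cL^{o(1)}$. Thus, for log-linear models with $k=p$ or $k=o(p)$, the worst-case sample size of the best valid estimator is $\cL^{\Theta(1)}$ under the conditions of Theorem~\ref{th:upper}, and $\cL^{1+o(1)}$ over the single-parent systems of Theorem~\ref{th:sharp}.

For $k=1$, the latter is $\exp\{(1+o(1))\sqrt{2\log p\log\log p}\}$. So the polylogarithmic rates available when all variables are Poisson do not survive when only the target is modelled.
\end{remark}

\section{Comparison with Pearson risk invariance}\label{sec:pearson}

In this section, we show that a single moment equation can be exponentially less efficient than Algorithm~\ref{alg}. We search over all subsets, with $\psi_S=(1,\bx_S)$. For a constant $c\ge2$, let $\Lambda=e^{X_1}$ have density proportional to $\lambda^{c-1}e^{b\lambda}$ on $(0,1)$. Let the children be independent Gamma regressions on $Y$,
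\[
X_j\mid Y\sim\mathrm{Gamma}(\text{shape }2^{2-j},\ \text{rate }c+Y),\qquad j=2,\ldots,p .
\]
As in \citet{polinelli24}, the Pearson risk of $S$ is the expectation of $(Y-\mu)^2/\mu$, where $\mu$ now denotes the mean fitted by population Poisson regression of $Y$ on $(1,\bX_S)$.

\begin{teo}\label{th:pearson}
There are constants $c,\delta_0,C$, depending only on $b$, such that the following holds for large $p$ and every tilt with $|w-1|\le\delta_0$. Some set $S$ of children has Pearson risk within $C2^{-p}$ of $1$ under $P_w$. Moreover, there is a law $Q_S$ of $(\bX_S,Y)$ with Pearson risk exactly $1$, such that any test based on $n$ observations of $(\bX_S,Y)$ with level $\alpha$ at $Q_S$ rejects under $P_w$ with probability at most $\alpha+C\sqrt n\,2^{-p}$.
\end{teo}

\begin{proof}
Let $S$ be a set of children with total shape $t$, and put $Z=\sum_{j\in S}X_j$. Then $Z$ given $Y$ is $\mathrm{Gamma}(t,c+Y)$, and $\bX_S/Z$ is independent of $(Z,Y)$. Hence the regression on $(1,Z)$ also solves the score equations for $(1,\bX_S)$. The Pearson risk is therefore a function $\mathcal R(t,w)$, which we define for real $t$ through the law of $(Z,Y)$.

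At $t=1$ and $w=1$, the density of $(Z,Y)$ is proportional to $b^ye^{-(c+y)z}/y!$. So $Y$ given $Z$ is Poisson with mean $\mu=be^{-Z}$, and $\mathcal R(1,1)=1$. For $|s|<c$, the moments of $Y^iZ^je^{sZ}$ are smooth in $(t,s)$ and, up to normalization, are bounded linear functionals of $w$ in the supremum norm. By the implicit function theorem, the regression coefficients and $\mathcal R$ are continuously differentiable near $(1,1)$.

We compute $\partial_t\mathcal R(1,1)$. The score for $t$ is $h(Y)=\log(c+Y)$ plus a function of $Z$. Let $\nabla$ be the forward difference and $u(Z)=\E[\nabla h(Y)\mid Z]$. The Poisson identity $\E[(Y-\mu)h(Y)\mid Z]=\mu u$ and its iterate give
\[
\E\Big[\Big\{\frac{(Y-\mu)^2}\mu-1\Big\}h(Y)\,\Big|\,Z\Big]=\mu\,\E[\nabla^2h(Y)\mid Z]+u .
\]
Differentiating the score equations shows that the derivative of the fitted linear predictor is the projection $\hat u$ of $u$ onto the span of $1$ and $Z$ in $L^2(\mu\,dP)$. The derivative of $(Y-\mu)^2/\mu$ with respect to $\log\mu$ has conditional mean $-1$. Therefore
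\[
\partial_t\mathcal R(1,1)=\E[\mu\nabla^2h(Y)]+\E[u-\hat u].
\]

Now let $c\to\infty$. Since $\nabla^2h(y)=\log\{1-(c+y+1)^{-2}\}$, the first term is $-(b+o(1))c^{-2}$. The function $u$ is Lipschitz with constant $bc^{-2}$, and $\E Z^2\le2c^{-2}$, so $\|u-u(0)\|_2=O(c^{-3})$. The projection fixes constants, and the Gram matrix of $(1,cZ)$ in $L^2(\mu\,dP)$ has a nonsingular limit. So the second term is $O(c^{-3})$. We fix $c$ so large that $\partial_t\mathcal R(1,1)<0$.

By the implicit function theorem, for small $\delta_0$ there is $t(w)$ near $1$ with $\mathcal R(t(w),w)=1$. The total shapes of sets of children are all the multiples of $2^{2-p}$ below $2$. Choose $S$ with $|t-t(w)|\le2^{2-p}$, which proves the first claim.

Let $Q_S$ keep the laws of $Y$ and of the independent vector $\bX_S/Z$, but give $Z$ the shape $t(w)$. Its Pearson risk is $1$. The Kullback--Leibler divergence between two Gamma laws with a common rate and shapes near $1$ is at most a constant times the squared difference of the shapes. Pinsker's inequality gives the second claim.
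\end{proof}

This system satisfies the conditions of Theorem~\ref{th:sharp}, and the random tilt lies within $\delta_0$ of $1$ for large $p$. Algorithm~\ref{alg} therefore finds the parent from $\exp\{(1+o(1))\sqrt{(\log4)\,p\log p}\}$ observations. On the same data, a calibrated test of the Pearson risk has essentially no power against some set of children until $n$ is of order $4^p$. This comparison concerns the testing stage of \citet{polinelli24}. We have not analysed how their subsequent BIC step chooses among the surviving sets.

\section{Conclusion}\label{sec:conclusion}

We have measured how far causal discovery for a Poisson target can be taken with one environment and no model for the other variables. For log-linear models whose mean is bounded and has a bounded density, and whose parents are not too weak, the worst-case sample size after a small random tilt is $\exp\{\Theta(\sqrt{\log N\log\log N})\}$. For single-parent systems in which the target separates the parent from the other variables, the constant in the exponent is $\sqrt2$. The Pearson risk criterion can thus be improved exponentially by using all factorial moments, but no valid method for a search over all subsets achieves a sample size polynomial in $p$.

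Several questions remain. We have not determined the constant in the exponent when descendants also depend directly on the parents, and it may exceed $\sqrt2$ there. The results are asymptotic in $N$, and Algorithm~\ref{alg} is designed for statistical rather than computational efficiency. Finally, the rate reflects the factorial decay of Poisson probabilities, so other exponential families and unbounded means will need a separate analysis.

\end{document}
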